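# A Chebyshev–Markov Theorem for χ²-Type Mixtures: Sharp p-Value Bounds for the L²-Norm Test From Any Number of Traces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For normal data, the null distribution of the $L^2$-norm test of two means is a χ²-type mixture, usually approximated from a few traces of the covariance matrix. We determine exactly what these traces say about a p-value. For every $k\ge2$, every dimension and every threshold, the largest and smallest tail probabilities of a central mixture with $k$ prescribed traces are attained on two explicit one-parameter families of spectra. The weights may have either sign. For bounded nonnegative weights with real degrees of freedom, the extremes are attained with at most $\lfloor k/2\rfloor+1$ χ² terms, given by the canonical representations of the classical moment problem. For nonnegative weights, no search is needed beyond an explicit threshold. For normal data, we obtain the smallest valid critical value based on $k$ population traces, and a finite-sample valid p-value based on $k$ sample traces. The Welch–Satterthwaite approximation turns out to be extremal itself. Whenever its p-value, computed from the true traces, is at most 0.005, it is a lower bound on the true p-value for every covariance matrix. This fails at 0.025.

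**KEYWORDS:** Canonical representation; High-dimensional data; Least favorable covariance; χ²-type mixtures; Welch–Satterthwaite χ²-approximation.

## 1. Introduction

When there are many more variables than observations, individual eigenvalues of a covariance matrix are hard to estimate, while traces of its low powers are easy. Many high-dimensional tests are therefore calibrated from traces. Consider two independent samples of $p$-vectors,

$$\mathbf y_{i1},\dots,\mathbf y_{in_i}\ \text{iid with mean }\boldsymbol\mu_i\text{ and covariance }\Sigma\ne\mathbf 0,\qquad i=1,2,\tag{1}$$

and the hypothesis $H_0:\boldsymbol\mu_1=\boldsymbol\mu_2$. Put $n=n_1+n_2$. Zhang, Guo, Zhou, and Cheng (2020), hereafter ZGZC, studied the statistic $T_{n,p}=(n_1n_2/n)\|\bar{\mathbf y}_1-\bar{\mathbf y}_2\|^2$. For normal samples its null distribution is that of

$$T_\lambda=\sum_{r=1}^p\lambda_rA_r,\tag{2}$$

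where $\lambda=(\lambda_1,\dots,\lambda_p)$ is the spectrum of $\Sigma$ and the $A_r$ are independent $\chi^2_1$ variables. ZGZC gave conditions under which (2) is also asymptotically correct for nonnormal samples.

Write $c_j=\operatorname{tr}(\Sigma^j)$. The $j$th cumulant of $T_\lambda$ is $2^{j-1}(j-1)!\,c_j$. ZGZC calibrated their test by the Welch–Satterthwaite (W–S) approximation (Satterthwaite 1946; Welch 1947), which replaces $T_\lambda$ by

$$\beta\chi^2_d,\qquad \beta=c_2/c_1,\quad d=c_1^2/c_2.\tag{3}$$

Other approximations match three cumulants (Pearson 1959; Zhang 2005) or many (Lindsay, Pilla, and Basak 2000). Their accuracy has been studied through upper bounds on the error (Zhang 2005; ZGZC; Bailly et al. 2026) and through numerical experiments (Bodenham and Adams 2016).

One question underlies all these methods: given $c_1,\dots,c_k$, how large and how small can $\Pr(T_\lambda>x)$ be? The answer determines the worst error of every approximation based on those traces. It also determines the best critical value that is safe for all compatible covariance matrices.

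The Chebyshev–Markov theory (Karlin and Studden 1966) solves such problems for linear functionals of a measure with given moments. It does not directly solve this one. Applied to the law of $T_\lambda$, it returns discrete distributions, which are not χ²-type mixtures. Applied to the spectrum, it requires a linear objective, and the tail probability is nonlinear.

We show that the structure of the classical solution survives. The contributions are as follows.

1. For every $k\ge2$, $p$ and $x$, both extremes are attained on two explicit families of spectra, each indexed by the single number $\operatorname{tr}(\Sigma^{k+1})$ (Theorem 1). Negative weights are allowed, so ratios of quadratic forms are covered.
2. For bounded nonnegative weights with real degrees of freedom, the extremal laws are given by Markov's canonical representations (Theorem 2). These bounds do not involve $p$.
3. For nonnegative weights and $x$ beyond an explicit threshold, the extremes are attained at two fixed laws (Theorem 3).
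4. At every level $\alpha\le0.005$, the W–S law has the smallest tail compatible with $c_1$ and $c_2$ (Theorem 4). At these levels the approximation is never conservative.

The closest earlier results involve one or two constraints. Bock et al. (1987) and Roosta-Khorasani and Székely (2015) proved Schur convexity of the tail in certain regions. Székely and Bakirov (2003) found the largest tail when only the mean is fixed. Hallman (2024) combined an operator norm bound with a fixed trace or Frobenius norm. He identified the extremal matrices in a tail region whose location he left as a conjecture. Differentiating a tail probability by adding exponential variables, as we do, comes from this line of work.

Our main tool is a bound on the number of zeros of the first variation of the tail probability. It is a close relative of the theorem of Kwaśnicki (2020) that gamma convolutions are bell-shaped. We prove it directly from a first-order differential equation, and its equality case yields Theorems 3 and 4. A different approach to arbitrary covariances, randomization using the full data, was developed by Wang and Xu (2022).

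Section 2 states the results, Section 3 revisits the colon data, and Section 4 concludes. Proofs are in the Appendix.

## 2. Main Results

Throughout, $k\ge2$, $c=(c_1,\dots,c_k)$ and $c_2>0$. Spectra that differ only in their ordering are identified.

### 2.1. Extremal Spectra

Fix $p$ and an interval $[a,b]$ with $a<b$. Let

$$\mathcal S_k(c)=\Big\{\lambda\in[a,b]^p:\ \sum_r\lambda_r^j=c_j,\ j=1,\dots,k\Big\},$$

and assume that this set is nonempty. For covariance matrices, taking $a=0$ and $b=\sqrt{c_2}$ imposes no restriction. A smaller $b$ expresses a known bound on the largest eigenvalue.

Call $\lambda$ **$m$-alternating** if there are points $a=z_0\le z_1\le\dots\le z_m\le z_{m+1}=b$, integers $p_i\ge0$ and a parity $e\in\{0,1\}$ such that

- $\lambda$ consists of $p_i$ copies of $z_i$, $i=0,\dots,m+1$;
- whenever $i\not\equiv e\pmod 2$, we have $p_i\le1$, with $p_i=0$ if $i$ is $0$ or $m+1$.

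Thus blocks of equal eigenvalues alternate with at most single eigenvalues. The next lemma is a version, for an interval, of known facts about power sums (Arnold 1986; Kostov 1989). A proof is included.

**Lemma 1.** On $\mathcal S_k(c)$, the sum $\sum_r\lambda_r^{k+1}$ has a unique minimizer $\lambda^-(c)$ and a unique maximizer $\lambda^+(c)$. These are exactly the $k$-alternating members of $\mathcal S_k(c)$. They also minimize and maximize, respectively, $\sum_rU(\lambda_r)$ for every smooth $U$ with $U^{(k+1)}>0$.

Appending a feasible value $t$ of the next trace to $c$ gives two spectra, $\lambda^-(c,t)$ and $\lambda^+(c,t)$. As $t$ varies, they run through all the $(k+1)$-alternating members of $\mathcal S_k(c)$.

**Theorem 1.** Let $Y$ be zero or any fixed finite linear combination of independent central χ² variables, independent of the $A_r$. For every real $x$, the maximum and the minimum of

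$$\Pr(Y+T_\lambda>x),\qquad\lambda\in\mathcal S_k(c),$$

are each attained at $\lambda^-(c,t)$ or $\lambda^+(c,t)$ for some $t$. If $Y=0$, $a\ge0$ and $x>0$, the same holds for the density of $T_\lambda$ at $x$.

An optimization over $p$ eigenvalues is thus reduced to a search over one number and a sign. The term $Y$ covers the case where some eigenvalues are known and only traces of the others are available.

**Remark 1.** A formal expansion in cumulants suggests that, once $k$ cumulants are matched, the error is governed by the next two. By Theorem 1, the resulting guess for the extremal spectra is exactly right, even far from normality: it suffices to consider spectra that make $\operatorname{tr}(\Sigma^{k+2})$ extreme for a given $\operatorname{tr}(\Sigma^{k+1})$.

**Example 1.** Let $k=2$, $a=0$ and $b>\sqrt{c_2}$. In increasing order, the candidates have the forms

$$(0,\dots,0,\ z_1,\ z_2,\dots,z_2,\ z_3)\quad\text{and}\quad(z_1,\dots,z_1,\ z_2,\ z_3,\dots,z_3),$$

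where any block or single entry may be absent. At each $x>0$, they give the exact range of the W–S error in the tail probability. They also give the exact range of the density error that Theorem 6 of ZGZC bounds from above. The spectrum $\lambda^+(c)$ has all eigenvalues equal except the largest, as under compound symmetry.

### 2.2. Dimension-Free Bounds

Approximations such as (3) use real degrees of freedom. For a finitely supported measure $\nu$ on $[0,b]$, define

$$T_\nu=\nu(\{0\})+\sum_{z>0}z\,\chi^2_{\nu(\{z\})/z},$$

with independent terms. Let $\mathcal M_k(c)$ be the set of such measures with $\int z^{j-1}d\nu=c_j$ for $j=1,\dots,k$, assumed nonempty. The choice $\nu=\sum_r\lambda_r\delta_{\lambda_r}$ gives $T_\lambda$. Hence $\mathcal M_k(c)$ contains the compatible spectra in $[0,b]$ of every dimension.

Define the index $I(\nu)$ by counting each support point in $(0,b)$ twice and each support point in $\{0,b\}$ once. We use the following classical result (Karlin and Studden 1966, chaps. II–III).

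> Either $\mathcal M_k(c)$ consists of one measure $\nu^-=\nu^+$, of index less than $k$, or it contains exactly two measures $\nu^-,\nu^+$ of index at most $k$. In the second case both have index $k$ and their supports are disjoint. The measures $\nu^-$ and $\nu^+$ minimize and maximize, respectively, $\int h\,d\nu$ for every smooth $h$ with $h^{(k)}>0$.

These *principal representations* $\nu^\pm(c)$ are Gauss, Radau or Lobatto quadrature rules. For $k=2$, $T_{\nu^-}$ is the W–S law. For $k=3$, it is the three-cumulant χ²-approximation. Quadrature was used in a related way by Hackmann and Kuznetsov (2016) to approximate infinitely divisible laws.

The measures of index at most $k+1$ are the *canonical representations*. They are the measures $\nu^\pm(c,t)$, with $t$ ranging over an interval.

**Theorem 2.** For every real $x$, the maximum and the minimum of $\Pr(T_\nu>x)$ over $\mathcal M_k(c)$ exist and are attained at measures with $I(\nu)\le k+1$. If an extreme value is less than one, every measure attaining it has $I(\nu)\le k+1$.

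Each candidate has at most $\lfloor k/2\rfloor+1$ χ² terms, whatever the dimension. Its tail can be evaluated by the formula of Imhof (1961).

**Remark 2.** The bound $k+1$ cannot be replaced by $k$, for any $k$ and any $c$ with $\nu^-\ne\nu^+$. The two principal laws are distinct and have equal means, so their tails cross at some $x$ with a common value below one. If principal measures attained both extremes there, the tail would be constant on $\mathcal M_k(c)$. Then $(\nu^-+\nu^+)/2$, which has index $2k\ge k+2$, would be extremal. This contradicts Theorem 2.

### 2.3. Explicit Bounds in the Upper Tail

Take $a=0$. Let $B_j(x)$ be the coefficient of $s^j$ in

$$(1-2bs)^{k+1}\exp\Big(xs-\sum_{i=1}^k2^{i-1}c_is^i/i\Big).$$

Let $x_k$ be the largest real zero of the polynomial $B_1B_2\cdots B_k$. It depends only on $c$ and $b$. For example, $x_2=c_1+6b+(2c_2+12b^2)^{1/2}$.

**Theorem 3.** If $x\ge x_k$, then for all $\lambda\in\mathcal S_k(c)$ and $\nu\in\mathcal M_k(c)$,

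$$\Pr(T_{\lambda^-(c)}>x)\le\Pr(T_\lambda>x)\le\Pr(T_{\lambda^+(c)}>x),$$
$$\Pr(T_{\nu^-(c)}>x)\le\Pr(T_\nu>x)\le\Pr(T_{\nu^+(c)}>x).$$

The W–S and three-cumulant approximations are therefore the first members of a sequence, each of which gives the smallest possible p-value far enough in the tail. The laws $T_{\nu^+(c)}$ are their conservative counterparts. For $k=2$, the range can be enlarged to include levels in common use.

**Theorem 4.** Let $\lambda$ be the spectrum of a nonzero covariance matrix, and let $\beta$ and $d$ be as in (3).

(a) If $\Pr(\beta\chi^2_d>x)\le0.005$, then

$$\Pr(\beta\chi^2_d>x)\le\Pr(T_\lambda>x)\le\Pr\{c_1+\sqrt{c_2}\,(\chi^2_1-1)>x\}.\tag{4}$$

The first inequality is strict unless all nonzero eigenvalues are equal.

(b) Let $\chi^2_d(\alpha)$ be the upper $\alpha$ quantile of $\chi^2_d$. For $\alpha=0.025$ and $\alpha=0.05$, there are $2\times2$ covariance matrices with $\Pr\{T_\lambda>\beta\chi^2_d(\alpha)\}<\alpha$.

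### 2.4. Calibration of the L²-Norm Test

In this subsection the samples (1) are normal. Let $q_\alpha(\lambda)$ be the upper $\alpha$ quantile of $T_\lambda$, where $0<\alpha<1$.

**Corollary 1.** Take $a=0$ and $b=\sqrt{c_2}$. The smallest $q$ for which the test $T_{n,p}>q$ has level $\alpha$ for every $p\times p$ covariance matrix with traces $c$ is

$$q^*=\sup_t\,\max\big[q_\alpha\{\lambda^-(c,t)\},\ q_\alpha\{\lambda^+(c,t)\}\big].$$

Theorem 1 can also be applied to observed traces, with no estimation error. The argument uses spherical invariance, as in Läuter (1996). Let $\mathbf S$ be the matrix of sums of squares and products of all $n$ observations about their overall mean. For $\ell\in[0,\infty)^{n-1}$, let $\pi(\ell)$ be the value at $x=T_{n,p}$ of

$$\Pr\Big\{\sum_{r=1}^{n-1}(\ell_r-x)A_r>0\Big\}.$$

**Corollary 2.** Let $n\ge3$, $a=0$ and $b=\{\operatorname{tr}(\mathbf S^2)\}^{1/2}$. Let $\bar\pi_k$ be the maximum of $\pi(\ell)$ over the $(k+1)$-alternating vectors $\ell$ with $\sum_r\ell_r^j=\operatorname{tr}(\mathbf S^j)$, $j=1,\dots,k$. Under $H_0$, $\Pr(\bar\pi_k\le\alpha)\le\alpha$ for every $\alpha$, $p$ and $\Sigma$.

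Finally, consider the test of ZGZC with their normal-theory estimators $\hat\beta$ and $\hat d$ (their Equation (18)).

**Corollary 3.** Fix $\alpha\le0.005$. Under $H_0$, for every sequence of dimensions and covariance matrices,

$$\liminf_{n\to\infty}\Pr\{T_{n,p}>\hat\beta\chi^2_{\hat d}(\alpha)\}\ge\alpha.$$

## 3. Application to the Colon Data

For 2000 genes measured on 62 colon tissues, ZGZC reported $T_{n,p}=1.34\times10^9$, $\hat\beta=5.47\times10^7$ and $\hat d=6.5$, with a W–S p-value of $6.3\times10^{-4}$. For illustration, treat these rounded estimates as the true parameters.

Theorem 4(a) applies. The right side of (4) is $\Pr(\chi^2_1>8.06)\approx4.5\times10^{-3}$. So every compatible mixture gives a p-value between about $6.3\times10^{-4}$ and $4.5\times10^{-3}$. The reported value is the lower end of this range, and the upper end is about seven times larger. Rejection at the 1% level holds for every compatible spectrum.

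## 4. Concluding Remarks

The sharp bounds on a central χ²-type tail probability, given any number of traces, reduce to a one-parameter problem. Cumulant-matched χ²-approximations appear in the solution as extremal laws. This explains why their errors have a fixed direction in the tail.

Some questions remain open. We do not claim that the one-parameter objective is unimodal, or that $x_k$ is the smallest possible threshold. The largest constant that can replace 0.005 in the lower bound of (4) lies between 0.005 and 0.025, and we have not determined it. Noncentral mixtures are not covered. For nonnormal samples, our bounds concern the reference law (2) and transfer to the statistic only through limit theorems such as those of ZGZC.

## Appendix. Technical Proofs

Consider $T=\tau+\sum_i\mu_iG_i$, a finite sum in which the *nodes* $\mu_i$ are distinct and nonzero. The $G_i$ are independent gamma variables with shapes $\gamma_i>0$ and unit scale. A term $z\chi^2_f$ has node $2z$ and shape $f/2$. Put

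$$K(s)=\tau s-\sum_i\gamma_i\log(1-\mu_is),\quad w_i=\gamma_i\mu_i^2,\quad y=x-\tau,\quad\bar x=x-\mathrm E(T).$$

Assume that $y\ne0$ and that some node has the sign of $y$. Let $u(t)$ be the density at $x$ of $T+tE$, where $E$ is an independent standard exponential variable. Then $u(t)>0$ for all real $t$. Replacing $T$ by $-T$ if necessary, we take $y>0$.

Fix $L\ge\max|\mu_i|$ and $0<s_0<1/L$. Let $\mathcal C$ consist of the rays $s_0+re^{\pm \mathrm i\pi/4}$, $r\ge0$, oriented upward. Write

$$\langle\varphi\rangle=\frac1{2\pi \mathrm i}\int_{\mathcal C}\varphi(s)e^{K(s)-xs}\,ds.$$

Laplace inversion, followed by rotation of the two vertical half-lines, gives $\Pr(T>x)=\langle1/s\rangle$. The integrand decays exponentially on $\mathcal C$, and $|1-ts|$ is bounded below there for $|t|\le L$. We may therefore differentiate under the integral in $x$ and in all parameters. In particular, $u(t)=\langle1/(1-ts)\rangle$ is smooth, and

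$$\frac{\partial\Pr(T>x)}{\partial\tau}=u(0),\quad\frac{\partial\Pr(T>x)}{\partial\mu_i}=\gamma_iu(\mu_i),\quad\frac{\partial\Pr(T>x)}{\partial\gamma_i}=\int_0^{\mu_i}u.\tag{A.1}$$

Integration by parts gives $\langle\varphi'+(K'-x)\varphi\rangle=0$. We have $K'(s)=\mathrm E(T)+\sum_iw_is/(1-\mu_is)$. Taking $\varphi=1/(1-ts)$ shows that $\mathcal Lu=0$, where

$$\mathcal Lg(t)=t^2g'(t)+(t-\bar x)g(t)+\sum_iw_i\frac{g(t)-g(\mu_i)}{t-\mu_i}.$$

Let $P$ be a polynomial of degree less than $k$, and put $v=u-P$. Define

$$Q(t)=t-\bar x+\sum_i\frac{w_i}{t-\mu_i},\qquad W(t)=|t|\,e^{y/t}\prod_i|1-\mu_i/t|^{\gamma_i}.$$

Then $t^2W'/W=Q$. The equation $\mathcal Lu=0$ gives

$$H:=t^2v'+Qv=-\mathcal LP+\sum_i\frac{w_iv(\mu_i)}{t-\mu_i},\qquad(Wv)'=\frac{WH}{t^2}.\tag{A.2}$$

Thus $H$ is a rational function. Below, zeros are counted with multiplicity, and $[s^k]$ denotes the coefficient of $s^k$.

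**Lemma A.1.** (a) The function $v$ has at most $k+1$ real zeros.

(b) Suppose that all nodes are positive and that $v$ has a multiset $Z$ of $k+1$ zeros in $[0,\infty)$. Let $N$ be the set of nodes outside $Z$. Then

$$H(t)=C\,\frac{\prod_\rho(t-\rho)}{\prod_{\mu\in N}(t-\mu)},\qquad C\ne0,$$

where the $k+|N|$ numbers $\rho$ weakly interlace $Z\cup N$. One $\rho$ lies strictly between any two consecutive distinct positive points of $Z\cup N$, and $0$ is one of the $\rho$ if $0\in Z$. Moreover,

$$[s^k]\left\{e^{xs-K(s)}\frac{\prod_\rho(1-\rho s)}{\prod_{\mu\in N}(1-\mu s)}\right\}=0.\tag{A.3}$$

*Proof.* First, $H\not\equiv0$. If $P\ne0$, then $\mathcal LP$ has degree $\deg P+1$. If $P=0$, then $H$ has a pole at every node, because $u>0$.

Let $Z$ be any finite multiset of zeros of $v$, and let $N$ be the set of nodes outside it. By (A.2), $H\prod_{\mu\in N}(t-\mu)$ is a nonzero polynomial of degree at most $k+|N|$.

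The function $Wv$ is continuous away from $0$. It vanishes at every nonzero point of $Z\cup N$ and tends to zero as $t\uparrow0$. Suppose that $Z\cup N$ has $m_+$ distinct positive and $m_-$ distinct negative points. Rolle's theorem gives $m_++m_--1$ zeros of $H$ outside $Z\cup N\cup\{0\}$.

Next, use $H=t^2v'+Qv$. At a nonzero point of multiplicity $m$ in $Z$, $H$ vanishes to order at least $m-1$, since the poles of $Q$ are simple. If that point is $0$, the order is at least $m$.

Altogether we have found $|Z|+|N|-1$ zeros. Hence $|Z|\le k+1$, which proves (a). In case (b) these are all the zeros, which proves the stated form of $H$.

Define a linear functional on polynomials by $J(t^j)=[s^j]G$, where $G=e^{xs-K(s)}$. Direct calculation gives

$$J(\mathcal Lt^j)=[s^j]\{G'+(K'-x)G\}=0.$$

So $J$ annihilates $-\mathcal LP$, the polynomial part of $H$. Write $H(t)=Ct^kg(1/t)$, where $g(s)$ is the ratio of products in (A.3). Applying $J$ to the polynomial part gives $C[s^k](Gg)$. This proves (A.3). □

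**Lemma A.2.** Let $F$ be smooth on $[a,b]^p$, with $\partial F/\partial\lambda_r=g_\lambda(\lambda_r)$, where $g_\lambda(t)$ is smooth in $(\lambda,t)$. Suppose that, for all $\lambda$ near $\mathcal S_k(c)$ and all $P$ of degree less than $k$, the function $g_\lambda-P$ has at most $m$ zeros in $[a,b]$. Then $F$ attains its maximum and its minimum over $\mathcal S_k(c)$ at $m$-alternating points.

*Proof.* It suffices to treat the maximum. Let $\lambda$ maximize

$$F(\lambda)-M\sum_{j=1}^k\Big(\sum_r\lambda_r^j-c_j\Big)^2$$

over $[a,b]^p$. As $M\to\infty$, every limit point of these maximizers maximizes $F$ over $\mathcal S_k(c)$. The $m$-alternating points form a closed set, so it is enough to show that $\lambda$ is $m$-alternating for large $M$.

The partial derivatives of the penalized function are $v(\lambda_r)$, where $v=g_\lambda-P$ and $\deg P<k$. Hence $v$ vanishes at every interior entry of $\lambda$. Also, $v(a)\le0$ if $a$ is an entry, and $v(b)\ge0$ if $b$ is an entry. If two interior entries equal $z$, replacing them by $z\pm\epsilon$ changes the objective by $\epsilon^2v'(z)+o(\epsilon^2)$. So $v'(z)\le0$.

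List the zeros of $v$ in $[a,b]$ as $z_1\le\dots\le z_l$, where $l\le m$, and put $z_0=a$, $z_{l+1}=b$. There is a parity $e$ such that, on each nonempty interval $(z_i,z_{i+1})$, $v$ is negative exactly when $i\equiv e$. By the preceding conditions, every repeated interior entry and every endpoint entry equals some $z_i$ with $i\equiv e$. Here a multiple zero, or a zero at an endpoint, carries indices of both parities.

Thus $\lambda$ is $l$-alternating. Appending copies of $b$ with multiplicity zero shows that it is $m$-alternating. □

*Proof of Lemma 1.* Let $\lambda\in\mathcal S_k(c)$ be $k$-alternating with parity $e$, and let $\lambda'$ be a different member. Put

$$D(t)=\#\{r:\lambda_r>t\}-\#\{r:\lambda_r'>t\}.$$

Then $\sum_rU(\lambda_r)-\sum_rU(\lambda_r')=\int_a^bU'D$. In particular, $D$ is orthogonal to all polynomials of degree less than $k$. So it changes sign at least $k$ times.

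We claim that there are no points $a<t_0<\dots<t_k<b$ with $D(t_i)>0$ for $i\equiv e$ and $D(t_i)<0$ otherwise. Suppose that there are. We may take them distinct from all entries and all $z_l$. We show by induction that

$$z_{i+1}<t_i\quad\text{whenever }i\not\equiv e.\tag{A.4}$$

If $i=0$, then $D(t_0)<0$ forces an entry of $\lambda$ below $t_0$, and $p_0=0$ gives $z_1<t_0$. If $i\ge1$, then $D$ drops by at least two on $(t_{i-1},t_i)$. This interval contains two entries of $\lambda$, and hence some $z_l$ with $l\equiv e$. Since $z_{i-1}<t_{i-1}$, we have $l\ge i+1$, which gives (A.4).

If $k\not\equiv e$, then (A.4) gives $b<t_k$, which is impossible. If $k\equiv e$, then $p_{k+1}=0$ and $z_k<t_{k-1}$. So $\lambda$ has no entry above $t_k$, contrary to $D(t_k)>0$. The claim follows.

Thus $D$ changes sign exactly $k$ times, and its last sign is $(-1)^{e+k+1}$. Subtract from $U'$ its interpolating polynomial at the $k$ change points. If $U^{(k+1)}>0$, this shows that $\int U'D$ is nonzero and has that last sign. Hence $\lambda$ is the unique maximizer of $\sum_rU(\lambda_r)$ if $e\equiv k+1$, and the unique minimizer otherwise.

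Finally, Lemma A.2 with $F=\sum_r\lambda_r^{k+1}$ and $m=k$ shows that both extremes of this sum are attained at $k$-alternating points. □

*Proof of Theorem 1.* Suppose first that $x\ne0$ and that $Y$ has nodes of both signs. Then $F(\lambda)=\Pr(Y+T_\lambda>x)$ is smooth, and $\partial F/\partial\lambda_r=u(2\lambda_r)$. By Lemmas A.1(a) and A.2, both extremes are attained at $(k+1)$-alternating points.

In general, add $\epsilon(E-E')$ to $Y$, where $E,E'$ are independent standard exponentials, and replace $x$ by nonzero values $x_\epsilon\to x$. Since $c_2>0$, the law of $Y+T_\lambda$ has no atoms. The perturbed tails therefore converge to $F(\lambda)$ along every sequence $\lambda_\epsilon\to\lambda$ in $\mathcal S_k(c)$, as $\epsilon\to0$. A limit of perturbed extremizers is then a $(k+1)$-alternating extremizer of $F$. By Lemma 1, it is one of the spectra $\lambda^\pm(c,t)$.

For the density $\langle1\rangle$, the partial derivatives are $u_1(2\lambda_r)$, where $u_1(t)=\{u(t)-u(0)\}/t$. By Lemma A.1(a) with $k+1$ in place of $k$, the function $t(u_1-P)=u-\{u(0)+tP\}$ has at most $k+2$ zeros. So $u_1-P$ has at most $k+1$, and Lemma A.2 applies. □

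*Proof of Theorem 2.* Fix $M\ge k+1$. The members of $\mathcal M_k(c)$ with at most $M$ atoms form a weakly compact set. The characteristic function of $T_\nu$ is continuous in $\nu$, and $T_\nu$ has no atoms. So the tail is continuous and attains its extremes on this set. Let $\nu$ be an extremizer and put $\tau=\nu(\{0\})$.

Suppose that $\tau<x$, which is equivalent to the extreme value being less than one. Vary all shapes, all nodes in $(0,2b)$, and also $\tau$ if it is positive. Call a function $v$ *stationary* if

$$\int_0^{\mu_i}v=0\ \text{ for all }i,\qquad v(\mu_i)=0\ \text{ if }\mu_i<2b,\qquad v(0)=0\ \text{ if }\tau>0.\tag{A.5}$$

Such a function has a zero strictly between any two consecutive points of $\{0\}\cup\{\mu_i\}$. It therefore has at least $I(\nu)$ zeros.

The gradient of a linear combination of the first $k$ cumulants has the form (A.1), with $u$ replaced by a polynomial of degree less than $k$. If $I(\nu)\ge k$, no such nonzero polynomial is stationary, so the constraint gradients are independent. Lagrange's theorem then provides a polynomial $P$ of degree less than $k$ for which $u-P$ is stationary. Lemma A.1(a) gives $I(\nu)\le k+1$.

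Now suppose that $\tau\ge x$, so that the extreme value is one. If this is the minimum, the principal measures attain it too. For the maximum, apply the classical theorem to $h(z)=(-1)^ke^{-mz}$ and let $m\to\infty$. One principal measure has the largest possible mass at $0$, so its tail is also one.

The extremes are thus attained at measures of index at most $k+1$, and do not depend on $M$. Every member of $\mathcal M_k(c)$ is covered by some $M$, which completes the proof. □

*Proof of Theorem 3.* By continuity, assume $x>x_k$. Then $B_1(x),\dots,B_k(x)$ are positive and $x>c_1\ge\tau$. We first show that, for every $\nu\in\mathcal M_k(c)$,

$$u^{(k)}(z)>0,\qquad0\le z\le2b.\tag{A.6}$$

Suppose that $u^{(k)}(z)=0$. Take $P$ to be the Taylor polynomial of $u$ at $z$ of degree $k-1$. Lemma A.1(b) applies, with $Z$ consisting of $k+1$ copies of $z$. By interlacing and partial fractions,

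$$\frac{\prod_\rho(1-\rho s)}{\prod_{\mu\in N}(1-\mu s)}=(1-zs)^{k+1}\sum_{\sigma\in\{z\}\cup N}\frac{\eta_\sigma}{1-\sigma s},\qquad\eta_\sigma\ge0,\quad\sum_\sigma\eta_\sigma=1.$$

The series in (A.3) is therefore the product of

$$e^{xs-K(s)}(1-2bs)^{k+1}\quad\text{and}\quad\Big(\frac{1-zs}{1-2bs}\Big)^{k+1}\sum_\sigma\frac{\eta_\sigma}{1-\sigma s}.$$

The first factor begins with the positive coefficients $1,B_1(x),\dots,B_k(x)$. The second has nonnegative coefficients and constant term one. This contradicts (A.3).

To find the sign, note that $u^{(k)}(z)/k!=\langle s^k/(1-zs)^{k+1}\rangle=(-1)^kf^{(k)}(x)$. Here $f$ is the density of $T_\nu$ plus $k+1$ independent copies of $zE$. This quantity has constant sign for $x>x_k$. Since $f$ and its derivatives decay exponentially,

$$0<f(x)=\int_x^\infty\frac{(t-x)^{k-1}}{(k-1)!}(-1)^kf^{(k)}(t)\,dt.$$

The sign is therefore positive, proving (A.6).

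For $\nu,\nu'\in\mathcal M_k(c)$, put $\nu_\theta=(1-\theta)\nu+\theta\nu'$, with associated function $u_\theta$. By (A.1),

$$\frac d{d\theta}\Pr(T_{\nu_\theta}>x)=\int h_\theta\,d(\nu'-\nu),\qquad h_\theta(z)=\int_0^1u_\theta(2tz)\,dt.$$

By (A.6), $h_\theta^{(k)}>0$. The derivative is thus nonnegative for $\nu'=\nu^+$ and nonpositive for $\nu'=\nu^-$. This proves the second pair of inequalities.

If $\nu$ and $\nu'$ come from spectra $\lambda$ and $\lambda'$, the derivative is $\sum_r\{U(\lambda_r')-U(\lambda_r)\}$, with $U(z)=\int_0^zu_\theta(2t)\,dt$. Since $U^{(k+1)}>0$, Lemma 1 gives the first pair. □

*Proof of Theorem 4(a).* Rescale so that $2c_2=1$, and work in $\mathcal M_2(c)$ with $b=\sqrt{c_2}$. All nodes are then at most $\Lambda=\sqrt2$. The W–S law has the single node $\sqrt{2/d}$, where $d\ge1$. For $k=2$, (A.3) reads

$$\Big(\bar x-\sum\rho+\sum_N\mu\Big)^2=1+\sum\rho^2-\sum_N\mu^2.\tag{A.7}$$

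Put $\Psi(r_1,r_2)=r_1+r_2+(1+r_1^2+r_2^2)^{1/2}$.

*Step 1: an integral identity.* Suppose that all nodes are positive, that $\xi$ is the smallest, and that $v(\xi)=0$. Integrating (A.2) from $\xi$ and applying Fubini's theorem gives

$$\int_0^\xi v=-\int_0^\xi H\phi,\qquad\phi(t)=\frac{W(t)}{t^2}\int_0^t\frac{dz}{W(z)}.\tag{A.8}$$

The substitution $1/z=1/t+s$ yields

$$\phi(t)=\int_0^\infty\frac{e^{-ys}}{1+ts}\prod_i\Big(1+\frac{s\mu_it}{\mu_i-t}\Big)^{-\gamma_i}ds.$$

So $\phi$ is positive, bounded and decreasing on $(0,\xi)$.

*Step 2: shifted gamma laws.* Consider one node $\xi\in(0,\Lambda]$, with shape $\xi^{-2}$ and shift $\tau=c_1-1/\xi$. Let $P$ interpolate $u$ linearly at $0$ and $\xi$. By (A.1), the derivative of the tail with respect to $\xi$ is $-2\xi^{-3}\int_0^\xi v$.

Suppose that it vanishes for some $\bar x>0$. Then $v$ has a third zero in $(0,\xi)$, and Lemma A.1(b) gives $H=Ct(t-\rho)$. By (A.8), $\rho$ is the mean of the density proportional to $t\phi(t)$ on $(0,\xi)$. Hence $\rho\le2\xi/3$, and (A.7) gives $\bar x\le\Psi(0,2\Lambda/3)<2.32$.

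The derivative therefore has constant sign on the connected region $\bar x\ge2.32$, $0<\xi\le\Lambda$. It is positive, because a larger scale gives a larger tail as $\bar x\to\infty$.

In particular, $\{\chi^2_d(0.005)-d\}/\sqrt{2d}$ decreases on $d\ge1$ to the normal quantile $2.575\ldots$. The hypothesis of (a) says that $\bar x$ is at least this standardized χ² quantile.

*Step 3: the other canonical laws.* By Theorem 2, an extremizer is either a shifted gamma law or has $\tau=0$ and two nodes $\xi<\Lambda$. We exclude the second case. There $\xi<\sqrt{2/d}$, because $\sqrt{2/d}$ is a weighted mean of the nodes.

By (A.5), some $v=u-P$ with linear $P$ has zeros $z',\xi,z''$, where $0<z'<\xi<z''<\Lambda$. Lemma A.1(b) gives

$$H=C(t-\rho_1)(t-\rho_2)\frac{\rho_3-t}{\Lambda-t},\qquad z'<\rho_1<\xi<\rho_2<z''<\rho_3<\Lambda.$$

Since $\rho_3<\Lambda$, (A.7) implies

$$\bar x\le\Psi(\rho_1,\rho_2).\tag{A.9}$$

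By (A.5) and (A.8), $\rho_1$ is the mean of the density on $(0,\xi)$ proportional to $\phi(t)(\rho_2-t)(\rho_3-t)/(\Lambda-t)$. This density is decreasing, so $\rho_1\le\xi/2$.

By (A.2), $\int_\xi^{z''}WH/t^2=0$. Thus $\rho_2$ is the mean of the density on $(\xi,z'')$ proportional to

$$\omega(t)=W(t)\,t^{-2}(t-\rho_1)(\rho_3-t)/(\Lambda-t).$$

Using $\sum_iw_i=1$ and $\rho_1<\xi$, we find

$$t^2\frac{\omega'}{\omega}\le Q-2t+\frac{t^2}{t-\xi}\le-\bar x+\frac{1+t\xi}{t-\xi}.$$

So $\omega$ decreases beyond $t_0=\xi+(1+\xi^2)/(\bar x-\xi)$. It follows that

$$\rho_2\le\min\{\Lambda,\ (t_0+\Lambda)/2\}.$$

The number $t_0$ increases with $\xi$ and decreases with $\bar x$. In each row of Table 1, we bound $\xi$ using the left endpoint of the range of $d$, and $\bar x$ using the right endpoint and Step 2. The quantiles needed are $\chi^2_d(0.005)=10.597$, $14.860$, $18.548$, $37.156$ and $140.169$, for $d=2,4,6,18$ and $100$.

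**Table 1.** Bounds used to contradict (A.9).

| Range of $d$ | $\bar x\ge$ | $\rho_1\le$ | $\rho_2\le$ | $\Psi(\rho_1,\rho_2)\le$ |
|---|---|---|---|---|
| $[1,2]$ | 4.29 | 0.708 | 1.415 | 4.00 |
| $[2,4]$ | 3.83 | 0.500 | 1.415 | 3.72 |
| $[4,6]$ | 3.62 | 0.354 | 1.415 | 3.54 |
| $[6,18]$ | 3.19 | 0.289 | 1.251 | 3.17 |
| $[18,100]$ | 2.84 | 0.167 | 1.096 | 2.76 |
| $[100,\infty)$ | 2.57 | 0.071 | 0.988 | 2.47 |

Every row contradicts (A.9). All extremizers are therefore shifted gamma laws, with nodes in $[\sqrt{2/d},\Lambda]$. By Step 2, the unique minimizer is the W–S law, and the maximizer has node $\Lambda$ and shape $1/2$. This proves (4) and the statement on strictness. □

*Proof of Theorem 4(b).* Take $\lambda=(1+\epsilon,1-\epsilon)/2$. At $\epsilon=0$, both $T_\lambda$ and its W–S approximation are standard exponential. Their cumulant generating functions differ by

$$\epsilon^2\Big\{\frac{s^2}{2(1-s)^2}-\frac s{1-s}-\log(1-s)\Big\}+O(\epsilon^4).$$

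By the contour formula, locally uniformly in $x>0$,

$$\Pr(T_\lambda>x)-\Pr(\beta\chi^2_d>x)=\epsilon^2\Big\{\Big(\frac{x^2}4-\frac{3x}2\Big)e^{-x}+\int_x^\infty(\log t+\gamma_E)e^{-t}dt\Big\}+O(\epsilon^4),$$

where $\gamma_E$ is Euler's constant. By Jensen's inequality, the expression in braces is at most

$$e^{-x}\{x^2/4-3x/2+\log(1+x)+\gamma_E\}.$$

The last factor is less than $-0.008$ at $x=\log40$ and less than $-0.28$ at $x=\log20$. Since $\beta\chi^2_d(\alpha)\to\log(1/\alpha)$ as $\epsilon\to0$, the result follows. □

*Proof of Corollary 1.* At $x=q^*$, every spectrum $\lambda^\pm(c,t)$ has tail at most $\alpha$. By Theorem 1, so does every member of $\mathcal S_k(c)$. Any smaller critical value lies below the quantile of one of these spectra, whose rejection probability then exceeds $\alpha$. □

*Proof of Corollary 2.* Apply $n-1$ orthonormal contrasts to the observations, the first giving $(n_1n_2/n)^{1/2}(\bar{\mathbf y}_1-\bar{\mathbf y}_2)$. Under $H_0$, this produces a matrix $\mathbf X$ with independent $N(\mathbf0,\Sigma)$ rows. We have $\mathbf S=\mathbf X^\top\mathbf X$ and $T_{n,p}=(\mathbf X\mathbf X^\top)_{11}$.

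The law of $\mathbf X\mathbf X^\top$ is invariant under orthogonal conjugation. Given its eigenvalues $\hat\ell$, the statistic is therefore distributed as $\sum_r\hat\ell_rA_r/\sum_rA_r$. Almost surely the $\hat\ell_r$ are not all equal, so $\pi(\hat\ell)$ is uniform on $(0,1)$.

Translation by $-T_{n,p}$ preserves alternation and equality of the first $k$ power sums. Theorem 1, applied on the translated interval with threshold zero, gives $\pi(\hat\ell)\le\bar\pi_k$. □

*Proof of Corollary 3.* Write $\beta\chi^2_d(\alpha)=\beta d+\beta\sqrt{2d}\,\zeta(d)$. The standardized quantile $\zeta$ is continuous and has a finite limit at infinity.

Theorem 7 of ZGZC states that, for normal data, $\hat\beta/\beta\to1$ and $\hat d/d\to1$ in probability, uniformly in $p$. Estimation therefore changes the second term by $o_P(\sqrt{c_2})$. For the first term, their estimators satisfy $\hat\beta\hat d=\operatorname{tr}(\hat\Sigma)-2\hat\beta/(n-2)$, where $\hat\Sigma$ is the pooled sample covariance matrix. Its trace has mean $c_1$ and variance $2c_2/(n-2)$, and $\beta\le\sqrt{c_2}$. So the estimated and true critical values differ by $o_P(\sqrt{c_2})$.

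The characteristic function of $T_\lambda/\sqrt{c_2}$ has modulus at most $(1+4t^2)^{-1/4}$. By Esseen's concentration inequality, the corresponding distribution functions are equicontinuous, uniformly in $\lambda$. The rejection probability is thus $\Pr\{T_\lambda>\beta\chi^2_d(\alpha)\}+o(1)$. Theorem 4(a) completes the proof. □
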